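# The Ambiguity Deficit: Exact Time-Resolved Minimax Loss for Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

At each interpolation time $t$, the flow-matching loss is a Bayes floor, the velocity ambiguity profile $\mathcal A_v(t)$, plus an excess that data can remove. We show that the shape of the floor determines how much data this takes. The relevant functional, the *ambiguity deficit* $\mathcal D(t)$, is a weighted area between the profile and the single-Gaussian profile that meets it at $t$. For data in dimension $d$ whose per-example Bayes loss concentrates, $e^{\mathcal D(t)+\epsilon d}$ samples reduce the excess to $o(d)$, and no smaller exponent works for all distributions with that profile. No smoothness, manifold or mixture structure is assumed. For $N=e^{\rho d}$ samples we also find the minimax loss at every time, with its exact leading constant and without the concentration assumption. The upper bound rests on a covering theorem that describes a Gaussian-smoothed distribution by polynomial images of a Gaussian, whose number is controlled by the deficit.

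## 1 Introduction

Flow matching [2] solves one regression problem for each interpolation time. Mei et al. [1] write the loss at time $t$ as
$$L_N(t)=\mathcal A_v(t)+R(t;N),$$
where the velocity ambiguity profile (VAP) $\mathcal A_v$ is the Bayes risk and $R$ is the excess left by $N$ samples. They ask when the first term predicts the second. They answer for two benchmarks: a local regression model, and a separated $K$-component Gaussian mixture with observed labels, where the excess scales as $K\mathcal A_v(t)/N$. They leave open both the actual ambient observation model and a rule for the data budget.

This paper settles the question to leading order in high dimension: *given the ambiguity profile of an otherwise unknown distribution, what is the smallest loss that $N$ samples can guarantee at each time?*

**The deficit as an effective number of modes.** The answer is governed by
$$\mathcal D(t)=\int_t^1\frac{1-s}{s}\,\mathcal A_v(s)\,ds+\frac d2\log\Big(1-\frac{(1-t)^2\mathcal A_v(t)}{d}\Big).\tag{1}$$
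For $K$ balanced, well-separated components, $\mathcal D(t)\approx\log K$. Our results show that $e^{\mathcal D(t)}$ plays the role of $K$ for general data.

The first term of (1) is the mutual information between a data point and its interpolant. It is the threshold for $\log N$ predicted for the empirical, memorizing velocity field [3, 4]. The second term is negative and typically of order $d$, so the minimax sample size is exponentially smaller.

**Main results.** Let $N=e^{\rho d}$, and suppose first that the per-example Bayes loss concentrates. Let $t_\rho$ be the time at which $\mathcal D$ crosses $\log N$. For $t>t_\rho$ the minimax loss equals the floor. For $t<t_\rho$ it equals the profile of the isotropic Gaussian whose floor agrees with that of the data at $t_\rho$. Without concentration, the same rule applies to each example's own loss curve, and the minimax loss is the average.

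**Contributions.**

1. **A distribution-free upper bound.** One estimator learns the velocity along almost all test paths whose pointwise deficit is below $\log N$ (Theorem 4).
2. **The exact minimax loss.** We determine the loss at every time. It is attained without knowledge of the profile, and the lower bound holds against all estimators (Theorem 5).
3. **A budget rule.** We separate ambiguity-limited from data-limited times, and bound the excess using the averaged VAP alone (Corollary 6).

## 2 Preliminaries

### 2.1 Flow Matching

Let $a\sim P$ on $\mathbb R^d$ have finite second moment, and let $Z\sim\mathcal N(0,I)$ be independent of it. Put
$$x_t=(1-t)a+tZ,\qquad u_t=Z-a,\qquad v^*(x_t,t)=\mathbb E[u_t\mid x_t].$$
The VAP is $\mathcal A_v(t)=\mathbb E\|u_t-v^*\|^2$. An estimator $\hat v$ sees $N$ independent draws from $P$. Its loss $L_N(t)=\mathbb E\|u_t-\hat v(x_t,t)\|^2$ is averaged over the training set and a fresh test example, and $R(t;N)=L_N(t)-\mathcal A_v(t)$.

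Since $u_t=(x_t-a)/t$, a velocity estimator is equivalent to the denoiser $\hat a=x_t-t\hat v$, whose squared error is $t^2$ times the velocity error.

### 2.2 The Observation Path

Write $\gamma=\gamma(t)=(1-t)^2/t^2$. We couple all times through a Brownian motion $B$:
$$y_\gamma=\gamma a+B_\gamma,\qquad x_t=\frac{t^2}{1-t}\,y_{\gamma(t)}.$$
Given $y_\gamma$, the earlier path is a Brownian bridge independent of $a$. Put
$$m_\gamma=\mathbb E[a\mid y_\gamma],\qquad \mathrm{mmse}(\gamma)=\mathbb E\|a-m_\gamma\|^2=t^2\mathcal A_v(t).$$
We use two standard facts [5, 18]. The I-MMSE identity is $I(a;y_\gamma)=\frac12\int_0^\gamma\mathrm{mmse}$. The innovation $W_\gamma=y_\gamma-\int_0^\gamma m_s\,ds$ is a Brownian motion, and $dm_\gamma=\mathrm{Cov}(a\mid y_\gamma)\,dW_\gamma$.

Let $h$ denote differential entropy and $J$ the Fisher information $\mathbb E\|\nabla\log p\|^2$. Stam's inequality [6, 16] states that
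$$h(X)\ge\frac d2\log\frac{2\pi e\,d}{J(X)}.\tag{2}$$

## 3 Ambiguity Deficit

### 3.1 Definition and Interpretation

**Definition 1 (Ambiguity deficit).** The ambiguity deficit is the function $\mathcal D(t)$ in (1). If $p_t$ is the density of $x_t$, the *pointwise deficit* is
$$\delta_t(x)=-\log p_t(x)+\frac d2\log\frac{\|\nabla\log p_t(x)\|^2}{2\pi e\,d}.$$

By I-MMSE, the integral in (1) equals $I(a;x_t)$. Tweedie's formula gives $J(x_t/t)=d-(1-t)^2\mathcal A_v(t)$. Hence $\mathcal D(t)\ge0$ is exactly the gap in (2) for $x_t$, and $\delta_t$ is the same gap before expectations are taken. Both are invariant under rescaling of $x_t$.

### 3.2 Analytic Example: Gaussian Mixture

Consider a mixture of $K$ Gaussians with covariance $\sigma^2I$ and label $k$. Put $\sigma_t^2=(1-t)^2\sigma^2+t^2$. Mei et al. decompose its profile as $d\sigma^2/\sigma_t^2+\mathcal A_{v,\rm between}(t)$. Substituting in (1) gives
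$$\mathcal D(t)=I(k;x_t)+\frac d2\log\Big(1-\frac{(1-t)^2\sigma_t^2}{t^2d}\,\mathcal A_{v,\rm between}(t)\Big)\le\log K.$$
As the components separate, $\mathcal D(t)$ tends to the entropy of the label. A single isotropic Gaussian has the largest floor for its variance but zero deficit. The height of the floor therefore does not measure the need for data.

### 3.3 Limiting Profiles

The *loss path* of a test example is
$$F(\gamma)=\|a-m_\gamma\|^2/d=t^2\|u_t-v^*(x_t,t)\|^2/d.$$
Its mean is $t^2\mathcal A_v(t)/d$.

**Definition 2 (Admissible profile).** A function $f$ on $(0,\infty)$ is *admissible* if
$$f(\gamma)=\frac{w(\gamma)}{1+\gamma w(\gamma)}$$
for a bounded, nonincreasing, left-continuous $w\ge0$. Its deficit is
$$\Delta_f(\gamma)=\frac12\int_0^\gamma f+\frac12\log\big(1-\gamma f(\gamma)\big)=\frac12\int_0^\gamma\Big[\frac{w(s)}{1+sw(s)}-\frac{w(\gamma)}{1+sw(\gamma)}\Big]ds.\tag{3}$$

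The last expression shows that $\Delta_f$ is nonnegative, nondecreasing and left-continuous, with $\Delta_f(0+)=0$. In flow time we write $\sigma^2(t)=w(\gamma(t))$. This is the variance of the isotropic Gaussian that has the same floor at time $t$.

For a law $\mu$ on admissible profiles, let $\mathcal P(\mu)$ be the class of sequences $(P_d)$ such that $\|a\|^2/d$ is uniformly integrable and $F$ converges in distribution to $\mu$ in $L^1_{\rm loc}[0,\infty)$.

**Proposition 3 (Limiting profiles exist).** Every sequence with $\|a\|^2/d$ uniformly integrable has a subsequence along which $F$ converges in distribution to a law $\mu$ on admissible profiles, with $\mathbb E_\mu f(0+)<\infty$. Along it, for all but countably many $t$,
$$t^2\mathcal A_v(t)/d\to\bar f(\gamma),\qquad \mathcal D(t)/d\to\Delta_{\bar f}(\gamma),\qquad\text{where }\bar f=\mathbb E_\mu f.$$

We call a sequence *self-averaging* if $\mu$ is a point mass. By Lemma 7(b) below, this holds exactly when $d^{-1}\log p_t(x_t)$ concentrates for every $t$. Examples are laws with i.i.d. coordinates and log-concave laws [11].

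## 4 Main Theoretical Results

### 4.1 A Distribution-Free Upper Bound

**Theorem 4 (Pointwise learnability).** For every $\epsilon\in(0,1)$ there is $d_0(\epsilon)$ with the following property. Let $d\ge d_0$, $N\ge e^{\epsilon d}$ and $t\in(0,1)$. There is an estimator $\hat v$ such that, for every $P$, with probability at least $1-\epsilon$ over training and a test path, the conditions
$$\|x_t\|\le t\sqrt d/\epsilon,\qquad \delta_t(x_t)\le\log N-\epsilon d$$
imply
$$\int_t^1\frac{1-s}{s}\,\|\hat v(x_s,s)-v^*(x_s,s)\|^2\,ds\le\epsilon d.$$

The proof, in Appendix B, is geometric. Take a set on which $p_t$ and the norm of its score are nearly constant. The score norm bounds how fast neighborhoods of this set grow. This lets us confine a Langevin diffusion near the set with a drift of about the same norm and a dimension-free Lipschitz constant.

By (2), the diffusion spreads in bounded time over a volume at least about $e^{-\delta_t}$ times that of the set. Its endpoint is a Lipschitz function of Gaussian noise, so it has an approximate description of length polynomial in $d$. About $e^{\delta_t}$ such descriptions cover the set, and a comparable number of samples finds a cover.

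### 4.2 The Exact Minimax Loss

For an admissible profile and $\rho>0$, define its *wavefront*
$$t_\rho=\inf\{t\in(0,1):\Delta_f(\gamma(t))<\rho\}.$$

**Theorem 5 (Time-resolved minimax loss).** Let $(\log N)/d\to\rho\in(0,\infty)$ and $t\in(0,1)$. Let $\mu$ be a law on admissible profiles with $\mathbb E_\mu f(0+)<\infty$, and put
$$\mathcal L_\rho(t)=\mathbb E_\mu\left[\frac{\sigma^2(t\vee t_\rho)}{(1-t)^2\,\sigma^2(t\vee t_\rho)+t^2}\right].\tag{4}$$

**(a) Adaptive upper bound.** There is an estimator, depending only on $(d,N,t)$, for which $\limsup L_N(t)/d\le\mathcal L_\rho(t)$ on every sequence in $\mathcal P(\mu)$.

**(b) Lower bound.** For every sequence of estimators, including those that know $\mu$, some sequence in $\mathcal P(\mu)$ has $\liminf L_N(t)/d\ge\mathcal L_\rho(t)$.

The proof is in Appendix C. Past the wavefront, the optimal estimator adds noise to its input until it reaches a learnable time. It denoises there and applies a linear correction.

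### 4.3 A Budget Rule

**Corollary 6 (Ambiguity-limited and data-limited times).** In the setting of Theorem 5, the following hold for all but countably many $t$.

**(a)** Suppose $\mu$ is a point mass. If $\lim\mathcal D(t)/\log N<1$, the estimator of Theorem 5 has $R(t;N)=o(d)$. If $\lim\mathcal D(t)/\log N>1$, there is $c>0$ such that every estimator has $\liminf R(t;N)/d\ge c$ on some sequence in $\mathcal P(\mu)$.

**(b)** For arbitrary $\mu$, the estimator of Theorem 5 satisfies
$$R(t;N)\le\frac{d}{(1-t)^2}\cdot\frac{\mathcal D(t)}{\log N}+o(d).$$

In this regime the learned region grows from the noise end toward the data end. This is the reverse of the wavefront suggested in [1] under a conjectural adaptive-rate picture. The ratio $R/\mathcal A_v$ also does not collapse to a function of $N$, since it vanishes on one side of $t_\rho$ only.

Self-averaging cannot be dropped in (a). Let $f(s)=(1+s)^{-1}\mathbf 1\{s\le1\}$ and $r=\frac12\log2$. The point mass at $f/2$ and the equal mixture of point masses at $f$ and $0$ have the same limiting VAP. For $\gamma>1$ and $r/2<\rho<r$, formula (4) gives zero excess for the first and positive excess for the second.

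## 5 Related Work

**Statistical theory and memorization.** Minimax rates for diffusion models are known under smoothness assumptions in fixed dimension [12, 13]. In high dimension, Gatmiry, Kelner and Lee [14] learn Gaussian mixtures through low-degree approximation. Baliga [15] shows that polynomially many samples give small relative score error under bounded curvature and bounded posterior covariance. The same paper shows that learning the law can take exponentially many samples without the covariance condition. Theorem 4 needs neither condition. Biroli et al. [3] and Hunt, Kamb and Ganguli [4] use random-energy methods to locate the memorization transition of empirical denoisers at mutual information $\log N$. Their results concern particular estimators, whereas Theorem 5 optimizes over all of them.

**Gaussian channels and functional inequalities.** For the mean profile, admissibility is the single-crossing property [7, 8]. Superposition codes are known to have piecewise Gaussian MMSE curves [8, 9], and we use them as least favorable distributions. The first identity in Lemma 7(b) is the pointwise relation of Venkat and Weissman [10]. The covariance bound in Lemma 7(a) is standard in stochastic localization [18].

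Eldan, Lehec and Shenfeld [16] bound the log-Sobolev deficit of a Gaussian mixture by the entropy of its weights. They also show that a small deficit forces proximity to a Gaussian mixture. Their approximation error grows with the deficit. Ours is $o(d)$ even for deficits of order $d$, because we allow non-Gaussian pieces. Covering a multimodal law by Langevin runs from several starting points appears in Koehler, Lee and Vuong [17]. Splitting one Gaussian observation for validation is a form of data fission [23].

## 6 Conclusion

The ambiguity profile determines the worst-case data requirement of flow matching through its departure from Gaussian shape. For self-averaging data, time $t$ is ambiguity-limited when $\log N$ exceeds $\mathcal D(t)$ and data-limited when it falls short. Formula (4) gives the loss in both regimes and for heterogeneous data.

**Limitations.** The results are to leading order in the ambient dimension, with $\log N$ proportional to $d$. We give no rate for the $o(d)$ terms. The estimator is an exhaustive search, and we make no claim about gradient training. The lower bound is a worst case over distributions sharing a profile, so a particular distribution can be easier. We do not estimate $\mathcal D(t)$ from data.

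# Appendix

**Appendix Roadmap.**

- Appendix A proves pathwise identities and Proposition 3.
- Appendix B proves the covering theorem and Theorem 4.
- Appendix C proves Theorem 5 and Corollary 6.

Throughout, $Y_\gamma=x_t/t=\sqrt\gamma\,a+Z$ has density $p=e^{-V}$, and $\phi$ is the standard Gaussian density. Then
$$V\ge0,\qquad \nabla V(Y_\gamma)=\mathbb E[Z\mid Y_\gamma],\qquad \nabla^2V\preceq I.$$
With $\theta(\ell)=\frac d2\log(2\pi e/\ell^2)$, the pointwise deficit in these coordinates is
$$\delta(y)=V(y)-\theta\big(\|\nabla V(y)\|/\sqrt d\big).$$
Put $\Xi_s(y)=\int e^{\langle a,y\rangle-s\|a\|^2/2}\,dP(a)$. Then $m_s=\nabla\log\Xi_s(y_s)$ and $p(Y_\gamma)=\phi(Y_\gamma)\,\Xi_\gamma(y_\gamma)$. Since $\Xi$ solves the backward heat equation, Itô's formula gives
$$d\log\Xi_s(y_s)=\langle m_s,dy_s\rangle-\tfrac12\|m_s\|^2ds.\tag{5}$$

## A Pathwise Identities and Limiting Profiles

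Assume $\mathbb E\|a\|^2\le bd$ for a constant $b$. "In measure" refers to the product of probability and Lebesgue measure on bounded sets of times.

**Lemma 7 (Pathwise identities).**

**(a)** If $\xi_\gamma$ is adapted to $y$ and $\mathbb E\|\xi_\gamma\|^2\le Cd$, then $\int_0^\Gamma\mathbb E|\langle a-m_\gamma,\xi_\gamma\rangle|\,d\gamma=O(d^{3/4})$.

**(b)** We have
$$\frac{V(Y_\gamma)}d=\frac12\log(2\pi e)+\frac12\int_0^\gamma F+o(1),\qquad \frac{\|\nabla V(Y_\gamma)\|^2}d=1-\gamma F(\gamma)+o(1).$$
The first error tends to zero in probability for each $\gamma$. The second tends to zero in measure.

**(c)** For $s<\gamma$ and $c=(1-\lambda)m_s+\lambda\frac{y_\gamma-y_s}{\gamma-s}$,
$$\|a-c\|^2/d=(1-\lambda)^2F(s)+\lambda^2/(\gamma-s)+o_P(1).$$

*Proof.* (a) Let $\Sigma_\gamma=\mathrm{Cov}(a\mid y_\gamma)$. From $dm=\Sigma\,dW$ we get $\int_0^\infty\mathbb E\|\Sigma_\gamma\|_{\rm HS}^2\,d\gamma\le bd$. Conditioning on the observations gives
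$$\mathbb E|\langle a-m_\gamma,\xi_\gamma\rangle|\le\mathbb E\big[\|\xi_\gamma\|\,\|\Sigma_\gamma\|_{\rm HS}^{1/2}\big]\le\sqrt{Cd}\,\big(\mathbb E\|\Sigma_\gamma\|_{\rm HS}^2\big)^{1/4}.$$
Integrate and apply Hölder's inequality.

(b) Equation (5) gives
$$V(Y_\gamma)=-\log\phi(Z)+\int_0^\gamma\langle a-m_s,dB_s\rangle+\frac12\int_0^\gamma\|a-m_s\|^2ds.$$
The stochastic integral has variance at most $\gamma bd$, and $\|Z\|^2/d\to1$. This proves the first identity. For the second, expand the squared norm of $Z=\nabla V(Y_\gamma)-\sqrt\gamma(a-m_\gamma)$ and apply (a) to the cross term.

(c) The increment $B_\gamma-B_s$ is independent of $a-m_s$. The cross term is therefore $O_P(\sqrt d)$, and the squared norm of the increment concentrates. ∎

**Proof of Proposition 3.** The martingale property gives $\mathbb E\|m_{\gamma+\eta}-m_\gamma\|^2=\mathrm{mmse}(\gamma)-\mathrm{mmse}(\gamma+\eta)$. Two applications of Cauchy–Schwarz then yield
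$$\mathbb E\int_0^\Gamma|F(\gamma+\eta)-F(\gamma)|\,d\gamma\le2b\sqrt{\Gamma\eta}.$$
So $F$ has bounded expected norm in $W^{1/4,1}(0,\Gamma)$, which embeds compactly in $L^1(0,\Gamma)$. The laws of $F$ are therefore tight. Let $f$ be a subsequential limit.

For $c$ as in Lemma 7(c),
$$\|a-c\|^2\ge\|a-m_\gamma\|^2+2\langle a-m_\gamma,m_\gamma-c\rangle.$$
Apply Lemma 7(a) on regions where $\gamma-s$ is bounded below. Almost surely, for almost all $s<\gamma$ and all rational $\lambda$,
$$f(\gamma)\le(1-\lambda)^2f(s)+\lambda^2/(\gamma-s).$$
Optimizing in $\lambda$ gives $1/f(\gamma)-\gamma\ge1/f(s)-s$, with $1/0=\infty$. Hence $1/f-\gamma$ has a nondecreasing version, and $f$ is nonincreasing. Fatou's lemma gives $\mathbb Ef(0+)\le b$. Thus $1/w:=1/f-\gamma\ge1/f(0+)>0$, and the left-continuous version of $f$ is admissible.

Uniform integrability gives $d^{-1}\int_0^\Gamma\mathrm{mmse}\to\int_0^\Gamma\bar f$ for all $\Gamma$. By monotonicity, $\mathrm{mmse}/d\to\bar f$ at continuity points of $\bar f$. This proves the last assertion. ∎

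## B Proof of the Distribution-Free Upper Bound

### B.1 Setup and Notation

We write $|A|$ for volume, $\#$ for cardinality, and $A_r=\{y:\mathrm{dist}(y,A)\le r\}$. The ball $\mathbb B(u\sqrt d)$ has volume at most $(2\pi eu^2)^{d/2}$, and this is tight up to a factor polynomial in $d$. We use three published results.

- **Regularization [19].** For a 1-Lipschitz function on $\mathbb R^d$ and $\xi>0$, there is a smooth 1-Lipschitz function within $\xi$ of it whose Hessian has operator norm at most $C_0/\xi$. The constant $C_0$ is absolute. (Mollify the Lasry–Lions double envelope.)
- **Entropy dissipation [20].** Let $\pi\propto e^{-U}$ have finite second moment, with $U$ smooth and $\nabla^2U$ bounded. Then $\pi$ is stationary for $dX=-\nabla U(X)\,ds+\sqrt2\,dB$. From any starting point, the laws $\pi_s$ satisfy $\int_1^\infty J(\pi_s\|\pi)\,ds\le\mathrm{KL}(\pi_1\|\pi)$, where $J(\cdot\|\cdot)$ is relative Fisher information.
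- **Economical covering [21].** For large $d$, there is a covering of $\mathbb R^d$ by balls of any given radius in which no point is covered more than $d^2$ times.

Let $G$ be standard Gaussian in $\mathbb R^{kd}$. A polynomial map $\Phi:\mathbb R^{kd}\to\mathbb R^d$ of degree at most $k$ has $n_k=d\binom{kd+k}{k}$ coefficients in the orthonormal Hermite basis. Let $\mathcal G_k$ consist of those maps with $\mathbb E\|\Phi(G)\|^2\le kd$ and all coefficients in $n_k^{-1/2}\mathbb Z$. For fixed $k$, $\log\#\mathcal G_k$ is at most polynomial in $d$.

### B.2 One Piece

**Lemma 8 (Slow growth yields a high-entropy polynomial image).** Fix $\eta\in(0,1)$, $\kappa\ge1$ and $\zeta>0$. There are $k$ and $d_0$ such that the following holds for $d\ge d_0$ and $\ell\in(0,3]$. Let $A\subset\mathbb B(\kappa\sqrt d)$ be Borel, with $|A|\ge e^{-\sqrt d}$ and
$$|A_r|\le|A|\exp\big(2\sqrt d+\ell\sqrt d\,r+r^2/2\big)\qquad\text{for all }r\ge0.\tag{6}$$
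Then there are $\Phi\in\mathcal G_k$ and a random vector $X$, coupled with $G$, such that
$$h(X)\ge\theta(\ell+4\eta),\qquad \mathbb E\big(\mathrm{dist}(X,A)+\|X-\Phi(G)\|\big)^2\le\zeta^2d.$$

*Proof.* Constants $C$ depend only on $\eta$ and $\kappa$.

**Step 1: A confining function.** Put $\Lambda=1+(2+\kappa)/\eta$. For $u\ge\eta$,
$$|A_{u\sqrt d}|\le|\mathbb B((\kappa+u)\sqrt d)|\le e^{\Lambda ud}.$$
Fix a smooth nondecreasing $\chi$ with bounded first and second derivatives, such that $\chi=0$ on $(-\infty,\eta/2]$ and $\chi(u)\ge\Lambda u$ for $u\ge\eta$. Set $\varphi(u)=(\ell+\eta)u+\chi(u)$. Using (6) for $u\le\eta$ and the last display for $u\ge\eta$, we obtain
$$|A_{u\sqrt d}|\le|A|\exp\big(2\sqrt d+d\varphi(u)-\eta ud/2\big)\qquad(u\ge0).\tag{7}$$

**Step 2: A smooth Gibbs measure near $A$.** Let $g=\mathrm{dist}(\cdot,A)/\sqrt d$, and let $\xi\in(0,\eta/4)$ be small. Regularization gives a smooth $\tilde g$ with
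$$|\tilde g-g|\le\xi,\qquad \|\nabla\tilde g\|\le d^{-1/2},\qquad \|\nabla^2\tilde g\|_{\rm op}\le C_0/(\xi d).$$
Put $U=d\,\varphi(\tilde g)$ and $\pi\propto e^{-U}$. Then
$$\|\nabla U\|\le\sqrt d\,\varphi'(\tilde g)\le C\sqrt d,\qquad \|\nabla^2U\|_{\rm op}\le L:=C/\xi.$$

The normalizing constant is at least $|A|e^{-C\xi d}$. On the shell $j/d<g\le(j+1)/d$ we have $U\ge d\varphi((j+1)/d)-C\xi d-C$. Summing over shells with (7) gives, for large $d$,
$$\pi(g>u)\le\exp(C\xi d-\eta ud/2).$$
For small $\xi$, it follows that $\pi(\tilde g>\eta/2)\to0$. Off that event, $\varphi'(\tilde g)=\ell+\eta$. Therefore
$$\mathbb E_\pi g^2\le C\xi^2,\qquad \mathbb E_\pi\|\nabla U\|^2\le(\ell+2\eta)^2d.\tag{8}$$
The second moment of $\pi$ is at most $Cd$, so $h(\pi)\le Cd$.

**Step 3: A starting point with large output entropy.** Let $\pi_s^z$ be the law at time $s$ of the Langevin diffusion started at $z$, and draw $z\sim\pi$. Girsanov's theorem gives
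$$\mathrm{KL}\big(\pi_1^z\,\|\,\mathcal N(z,2I)\big)\le\tfrac14\sup\|\nabla U\|^2\le Cd.$$
Hence $h(\pi_1^z)\ge-Cd$. By stationarity,
$$\mathbb E_z\mathrm{KL}(\pi_1^z\|\pi)=h(\pi)-\mathbb E_zh(\pi_1^z)\le Cd.$$
Entropy dissipation provides a time $s\in[1,T]$, with $T=1+C/\eta^2$, at which $\mathbb E_zJ(\pi_s^z\|\pi)\le\eta^2d$. The triangle inequality, stationarity and (8) give
$$\mathbb E_zJ(\pi_s^z)\le(\ell+3\eta)^2d.$$

By Markov's inequality, $J(\pi_s^z)\le(\ell+4\eta)^2d$ with probability at least $\eta/7$. By (8), the bound $\int g^2\,d\pi_s^z\le8C\xi^2/\eta$ fails with probability at most $\eta/8$. Fix $z$ satisfying both, and let $X$ be the endpoint of the diffusion started there. Then $\mathbb E\,\mathrm{dist}(X,A)^2\le C\xi^2d$, and (2) gives $h(X)\ge\theta(\ell+4\eta)$.

**Step 4: Polynomial approximation.** Let $\Psi(G)$ be the $n$-step Euler approximation to $X$. Here $G$ contains the normalized Brownian increments, padded with independent coordinates to dimension $kd$, where $k\ge n$. The drift is $L$-Lipschitz and bounded by $C\sqrt d$, so Gronwall's inequality gives
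$$\mathbb E\|X-\Psi(G)\|^2\le C(L,T)\,d/n.$$
Iterating the Euler recursion shows that $\Psi$ is $\sqrt{2T}e^{LT}$-Lipschitz. Its Jacobian has rank at most $d$. Its Hermite truncation at degree $k$ therefore satisfies
$$\mathbb E\|\Psi-\Psi_{\le k}\|^2\le\frac{\mathbb E\|\nabla\Psi\|_{\rm HS}^2}{k+1}\le\frac{2Te^{2LT}d}{k+1}.$$
Round the coefficients of $\Psi_{\le k}$ toward zero to obtain $\Phi$. Rounding costs at most $1$ in $L^2$, and $\mathbb E\|\Phi\|^2\le\mathbb E\|\Psi\|^2\le Cd$ for large $n$. Choose $\xi$, then $n$, then $k$, then $d_0$. ∎

### B.3 The Covering Theorem

**Proposition 9 (Covering at the deficit scale).** Fix $\epsilon\in(0,1)$ and $\kappa\ge1$, and put $\tau=1+\frac12\log(2\pi e\kappa^2)$. For $d\ge d_0(\epsilon,\kappa)$ and $D\ge0$, there is a family $\mathcal S$ of finite unions of balls, with $\log\#\mathcal S\le e^{D+\epsilon d}$, that has the following property.

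Let $p=e^{-V}$ be the convolution of any probability law with $\mathcal N(0,I)$. For an integer $0\le i\le\tau d$, put
$$T_i=\{y:\ \|y\|\le\kappa\sqrt d,\ \ \|\nabla V(y)\|\le2\sqrt d,\ \ \lfloor V(y)\rfloor=i,\ \ \delta(y)\le D\}.$$
Then some $S\in\mathcal S$ has $|S|\le e^{i+\epsilon d}$ and $p(T_i\setminus S)\le d^{-2}$.

*Proof.* Let $\eta>0$ be small. Here constants $C$ depend only on $\kappa$, and $d$ is large.

**Step 1: Stratification.** Put $\ell_0=e^{-2}/\kappa$, so that $\theta(\ell_0)=(\tau+1)d$. Assign to each $y\in T_i$ the least $\ell\in\{\ell_0,\ell_0+\eta,\dots\}$ with $\|\nabla V(y)\|\le\ell\sqrt d$. This produces $O(1/\eta)$ strata, each with $\ell\le3$. For a nonempty stratum $A$,
$$i-\theta(\ell)\le D+C\eta d.\tag{9}$$
For $\ell>\ell_0$ this follows from $\delta\le D$, since $\theta$ is $(d/\ell_0)$-Lipschitz on $[\ell_0,\infty)$. For $\ell=\ell_0$ the left side is negative.

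Since $\nabla^2V\preceq I$, we have $V\le i+1+\ell\sqrt d\,r+r^2/2$ on $A_r$. The density integrates to one, so
$$|A_r|\le\exp(i+1+\ell\sqrt d\,r+r^2/2).\tag{10}$$
If $A'\subset A$ and $p(A')\ge e^{-\sqrt d}$, then $|A'|\ge e^{i-\sqrt d}$. Thus Lemma 8 applies to every such $A'$.

**Step 2: Quantization.** Put $r=\eta\sqrt d$, $r'=(1+\eta)r$ and $\omega=\log|\mathbb B(r)|$. Fix an economical covering by balls of radius $r$. Any set $E$ contains at most $d^2|E_r|e^{-\omega}$ of its centers. Let $\mathcal C$ be the centers whose balls meet $\mathbb B(\kappa\sqrt d)$. Then $\log\#\mathcal C\le C_\eta d$, where $C_\eta$ also depends on $\eta$.

Choose $\zeta\le\eta^2/2$ with $4\zeta^2/\eta^4\le\eta/(3C_\eta)$, and take $k$ from Lemma 8. For $\Phi\in\mathcal G_k$, let $\nu_\Phi$ be the law of the center in $\mathcal C$ nearest to $\Phi(G)$, with ties broken in a fixed order. For integers $1\le n\le d^2$, define
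$$\mathcal C(\Phi,n)=\{c:\nu_\Phi(c)\ge e^{-n}\},\qquad\text{so that }\#\mathcal C(\Phi,n)\le e^n.$$
Call a center *near* $A'$ if its closed $r'$-ball meets $A'$. Put
$$n_0=\theta(\ell)-\omega-(4/\ell_0+4)\eta d,$$
which is positive for small $\eta$.

*Claim.* If $A'\subset A$ and $p(A')\ge e^{-\sqrt d}$, then some $\mathcal C(\Phi,n)$ with $n\ge n_0$ contains at least $e^n/d^3$ centers near $A'$.

To prove this, take $X$ and $\Phi$ from Lemma 8 applied to $A'$. Let $c$ be the center nearest to $\Phi(G)$, and put $\mathsf e=\mathrm{dist}(X,A')+\|X-\Phi(G)\|$. Both $\|X-c\|$ and $\mathrm{dist}(c,A')$ are at most $r+2\mathsf e$. Hence $\mathbb E\|X-c\|^2\le r'^2$. Also, $c$ is near $A'$ except with probability at most $4\zeta^2/\eta^4$.

The Gaussian maximum-entropy bound gives
$$H(c)\ge h(X)-h(X-c)\ge\theta(\ell+4\eta)-\tfrac d2\log(2\pi e\,r'^2/d)\ge n_0+2\eta d.$$
Let $\beta=\Pr(\nu_\Phi(c)<e^{-n_0})$. Splitting the entropy sum gives $H(c)\le n_0+\beta C_\eta d+1$, so $\beta\ge\eta/C_\eta$.

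Centers of mass below $e^{-d^2}$ have total mass $o(1)$. So with probability at least $\eta/(3C_\eta)$, the center $c$ is near $A'$ and $e^{-d^2}\le\nu_\Phi(c)<e^{-n_0}$. For some integer $n\in(n_0,d^2]$, the near centers with mass in $[e^{-n},e^{1-n})$ therefore have total mass at least $\eta/(3C_\eta d^2)$. There are at least $e^n/d^3$ of them, which proves the claim.

**Step 3: Greedy covering.** Start from $A'=A$. While $p(A')\ge e^{-\sqrt d}$, choose $(\Phi_j,n_j)$ by the claim. Then delete from $A'$ the closed $r'$-balls around all centers of $\mathcal C(\Phi_j,n_j)$.

A center whose ball has been deleted is never near the remaining set again. The near centers supplied in different rounds are therefore distinct, and all lie in $A_{r'}$. By (10),
$$\sum_je^{n_j}\le d^5|A_{r+r'}|e^{-\omega}\le e^{i-\omega+C\eta d}.$$
Since $n_j\ge n_0$, inequality (9) bounds the number of rounds by $e^{D+C\eta d}$. The deleted balls have total volume at most
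$$\sum_je^{n_j}e^\omega(1+\eta)^d\le e^{i+C\eta d}.$$

Let $S$ be the union of the deleted balls over all strata. It misses mass at most $O(\eta^{-1}e^{-\sqrt d})\le d^{-2}$ of $T_i$. Let $\mathcal S$ consist of all unions specified in this way by a list of at most $e^{D+C\eta d}$ pairs $(\Phi,n)$. This family does not depend on $p$, and
$$\log\#\mathcal S\le e^{D+C\eta d}\log(1+d^2\#\mathcal G_k).$$
Taking $\eta$ small in terms of $\epsilon$ and $\kappa$ completes the proof. ∎

### B.4 Proof of Theorem 4

Apply Proposition 9 with accuracy $\epsilon'=\epsilon/20$, $\kappa=1/\epsilon$ and $D=\log N-\epsilon d$. Then $\log\#\mathcal S\le Ne^{-\epsilon d/2}$. All $o(1)$ terms below are uniform in $P$, $N$ and $t$.

**Step 1: Learning the cover.** Rescale the training points and add Gaussian noise to obtain $N$ samples from $p$. For each $i$, call $S\in\mathcal S$ eligible if $|S|\le e^{i+\epsilon'd}$. Select $d^2$ eligible sets in turn, each covering as many uncovered samples as possible. Let $\hat S_i$ be their union.

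The gains in empirical mass are nonincreasing and sum to at most one. Hence $S\setminus\hat S_i$ has empirical mass at most $d^{-2}$ for every eligible $S$. Apply Hoeffding's inequality to all sets of the form $S\setminus(S_1\cup\dots\cup S_{d^2})$. Except with probability
$$\exp\big((d^2+1)Ne^{-\epsilon d/2}-2Nd^{-4}\big)=o(1),$$
we obtain $p(T_i\setminus\hat S_i)\le3d^{-2}$ for all $i$.

**Step 2: A density estimate.** Let $\hat q$ be the equal-weight mixture of $\phi$ and the uniform densities on the nonempty sets $\hat S_i$. On $T_i\cap\hat S_i$,
$$\hat q\ge\frac{e^{-i-\epsilon'd}}{d^2(\tau d+2)}\ge e^{-2\epsilon'd}p.$$
The points of $\mathbb B(\kappa\sqrt d)$ with $V>\tau d$ have mass at most $e^{-d}$. Since $\nabla V=\mathbb E[Z\mid Y_\gamma]$,
$$p(\|\nabla V\|>2\sqrt d)\le\mathbb E(\|Z\|-\sqrt d)_+/\sqrt d=o(1).$$
Thus, except with probability $o(1)$, the two conditions of the theorem imply
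$$\hat q(Y_\gamma)\ge e^{-2\epsilon'd}p(Y_\gamma).\tag{11}$$

**Step 3: From density to velocity.** Condition on training. The function $\hat q/\phi$ is bounded above and bounded away from zero. For $s<\gamma$ and an independent standard Gaussian $Z'$, define
$$\hat\Xi_s(y)=\mathbb E\Big[\frac{\hat q}{\phi}\Big(\frac{y+\sqrt{\gamma-s}\,Z'}{\sqrt\gamma}\Big)\Big],\qquad \hat m_s=\nabla\log\hat\Xi_s(y_s).$$
Let $\hat v$ be the velocity estimator corresponding to the denoiser $\hat m$.

Equation (5) also holds for $(\hat\Xi,\hat m)$, and $\hat\Xi_0(0)=1$. Therefore $\log(\hat\Xi_s/\Xi_s)(y_s)=M_s-Q_s/2$, where
$$M_s=\int_0^s\langle\hat m-m,dW\rangle,\qquad Q_s=\int_0^s\|\hat m-m\|^2.$$
The process $e^{M_s/2-Q_s/8}=(\hat\Xi_s/\Xi_s)^{1/2}e^{Q_s/8}$ is a positive local martingale.

As $s\uparrow\gamma$, we have $\hat\Xi_s(y_s)\to(\hat q/\phi)(Y_\gamma)$ almost surely. This is martingale convergence under Wiener measure, with respect to which the law of $y$ on $[0,\gamma]$ is absolutely continuous. Fatou's lemma gives
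$$\mathbb E\big[(\hat q/p)(Y_\gamma)^{1/2}e^{Q_\gamma/8}\big]\le1.$$
So (11) and $Q_\gamma>2\epsilon d$ hold together with probability at most $e^{\epsilon'd-\epsilon d/4}=o(1)$. After the change of variables to flow time, $Q_\gamma/2$ is the integral in the theorem. ∎

## C Proof of the Minimax Formula

Fix $\gamma=\gamma(t)$. For an admissible $f$, put
$$\gamma_f=\sup\{s:\Delta_f(s)<\rho\}\in(0,\infty],\qquad f^\rho=\frac{w(\gamma\wedge\gamma_f)}{1+\gamma\,w(\gamma\wedge\gamma_f)}.$$
Then $t^2\mathcal L_\rho(t)=\mathbb E_\mu f^\rho$. We work with the denoising error.

### C.1 Adaptive Upper Bound

**Step 1: Candidates.** Choose $\epsilon_d\to0$ so slowly that Theorem 4 applies with $\epsilon=\epsilon_d$. Given $y_\gamma$, simulate the earlier path as a Brownian bridge. Put $\gamma'=\gamma-d^{-1/2}$.

For $1\le j\le d^{1/4}$, draw independent triples $(s_j,s_j',\lambda_j)$ uniformly from $\{0<s<s'<\gamma\}\times[0,1]$. Let $\hat m^j$ be the denoiser of Theorem 4 for the level $s_j'$. The candidates are $c_0=0$ and, whenever $s_j<\gamma'$,
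$$c_j=(1-\lambda_j)\,\hat m^j_{s_j}+\lambda_j\frac{y_{\gamma'}-y_{s_j}}{\gamma'-s_j}.$$

**Step 2: Selection.** Output the candidate $\hat a$ closest to
$$\frac{y_\gamma-y_{\gamma'}}{\gamma-\gamma'}=a+d^{1/4}Z'.$$
Here $Z'$ is standard Gaussian and independent of $a$ and the candidates. Let $e_j$ be the unit vector along $a-c_j$. Expanding squares in the selection rule gives
$$\|a-\hat a\|\le\min_j\|a-c_j\|+2d^{1/4}\max_j|\langle Z',e_j\rangle|.\tag{12}$$
The last term has second moment $O(d^{3/4})$.

**Step 3: A good candidate exists.** By Skorokhod's theorem, couple the test paths with $f\sim\mu$ so that $F\to f$ in $L^1_{\rm loc}$ almost surely. Keep the triples and the training data independent of this coupling. Fix $\zeta>0$, and call a triple *good* if
$$\Delta_f(s')<\rho,\qquad (1-\lambda)^2f(s)+\frac{\lambda^2}{\gamma-s}<f^\rho+\zeta.$$
The minimum over $\lambda$ of the second left side is $w(s)/(1+\gamma w(s))$. It tends to $f^\rho$ as $s\uparrow\gamma\wedge\gamma_f$. Good triples thus have positive probability for every $f$. The probability that one of the first $n$ triples is good tends to one as $n\to\infty$.

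Fix $j$. Lemma 7(b) and $1-s'f(s')>0$ show that $\delta(Y_{s_j'})/d\to\Delta_f(s_j')$ in probability. The norm condition of Theorem 4 holds with probability tending to one. Given $s_j'$, the time $s_j$ is uniform on $(0,s_j')$. On the event that triple $j$ is good, Theorem 4 and Markov's inequality therefore give $\|\hat m^j_{s_j}-m_{s_j}\|^2=o_P(d)$. Lemma 7(c), with $\gamma'\to\gamma$, now yields
$$\min_j\|a-c_j\|^2/d\le f^\rho+\zeta+o_P(1).$$
The left side is at most $\|a\|^2/d$, which is uniformly integrable. Take expectations, use (12), and let $\zeta\to0$. This proves Theorem 5(a). Averaging over the estimator's internal randomness can only lower its loss. ∎

### C.2 Hierarchical Gaussian Mixtures

Consider a step profile, with $w=w_i$ on $(\gamma_{i-1},\gamma_i]$, where $0=\gamma_0<\dots<\gamma_k<\gamma_{k+1}=\infty$. Put
$$r_i=\frac12\log\frac{1+\gamma_iw_i}{1+\gamma_iw_{i+1}}\qquad(1\le i\le k).$$
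Telescoping gives
$$r_1+\dots+r_i=\frac12\int_0^{\gamma_i}f-\frac12\log(1+\gamma_iw_{i+1}).\tag{13}$$

Build a tree in which each node at depth $i-1$ has $\lceil e^{r_id}\rceil$ children. Each edge into depth $i$ carries an independent $\mathcal N(0,(w_i-w_{i+1})I)$ vector. The position of a node is the sum of the vectors on its path from the root. Given the tree, a data point is the position of a uniform leaf plus fresh $\mathcal N(0,w_{k+1}I)$ noise.

**Lemma 10 (Profile and hardness of the tree).** Probabilities and expectations here include the random tree.

**(a)** In $L^1$, $\|a\|^2/d\to w_1$, and $F(s)\to f(s)$ for each $s$ that is not a breakpoint. The path $F$ is that of the Bayes denoiser given the tree.

**(b)** If $r_1+\dots+r_i>\rho$, every estimator based on the training set and $y_\gamma$ satisfies
$$\|a-\hat a\|^2/d\ge\frac{w_i}{1+\gamma w_i}-o_P(1).$$

*Proof.* (a) Unconditionally $a\sim\mathcal N(0,w_1I)$, which gives the first claim.

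Let $s\in(\gamma_i,\gamma_{i+1})$ and $j\le i$. Given the true ancestor at depth $j-1$, identifying its child from $y_s/s$ is a Gaussian channel-coding problem. The codebook is i.i.d. Gaussian with variance $w_j-w_{j+1}$. The noise is independent and Gaussian, with variance $w_{j+1}+1/s$. The capacity is
$$\frac12\log\frac{1+sw_j}{1+sw_{j+1}},$$
which exceeds $r_j$ whenever $r_j>0$. Below capacity, the decoding error averaged over a Gaussian codebook tends to zero [22, Ch. 9]. Successive decoding thus gives an estimate $\hat c$ that equals the position of the depth-$i$ ancestor with probability tending to one.

Put
$$\tilde m=\hat c+\frac{sw_{i+1}}{1+sw_{i+1}}\,(y_s/s-\hat c).$$
Then $\|a-\tilde m\|^2/d\to f(s)$ in probability. The convergence also holds in $L^1$, because the maximum of $\|c\|^2/d$ over the $e^{O(d)}$ Gaussian node positions is bounded in $L^2$. Hence $\limsup\mathbb EF(s)\le f(s)$.

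For $\Gamma>\gamma_k$ the leaf is decodable. Fano's inequality and (13) give
$$\frac1dI(a;y_\Gamma\mid\text{tree})\to\sum_{j\le k}r_j+\frac12\log(1+\Gamma w_{k+1})=\frac12\int_0^\Gamma f.$$
By I-MMSE, $\int_0^\Gamma\mathbb EF\to\int_0^\Gamma f$. Together with the upper bound and $\mathbb EF\le w_1$, this forces $\mathbb EF\to f$ in $L^1(0,\Gamma)$. By monotonicity, convergence holds at every non-breakpoint. Orthogonality then gives $\mathbb E\|\tilde m-m_s\|^2=o(d)$, which proves (a).

(b) A training point shares the test point's depth-$i$ ancestor with probability at most $Ne^{-(r_1+\dots+r_i)d}\to0$. Suppose none does. Reveal all path indices, the training set, and the tree down to depth $i-1$. The test point is then Gaussian with covariance $w_iI$ around a known position.

After $y_\gamma$ is observed, the test point is Gaussian with covariance $\frac{w_i}{1+\gamma w_i}I$. By Anderson's inequality, a ball of given radius has the most Gaussian mass when centered at the mean. The claim follows from concentration of the chi-square distribution. ∎

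### C.3 Lower Bound

**Step 1: Approximating one profile.** Given an admissible $f$, choose breakpoints and set $\tilde w=w(\gamma_{i-1}+)$ on $(\gamma_{i-1},\gamma_i]$. Then $\tilde w\ge w$. The corresponding profile $\tilde f$ approaches $f$ in $L^1_{\rm loc}$ as the partition is refined and extended. There are two cases.

- If $\gamma<\gamma_f$, keep $\gamma$ off the breakpoints. Then $\tilde f(\gamma)\ge f(\gamma)=f^\rho$.
- If $\gamma_f\le\gamma$, make $\gamma_f=\gamma_i$ a breakpoint, and add an arbitrarily small positive constant to $\tilde w$ on $(0,\gamma_f]$. By (13), $r_1+\dots+r_i>\Delta_f(\gamma_f+)\ge\rho$. Moreover $w_i\ge w(\gamma_f)$.

Consider any estimator on the tree for $\tilde f$. Its expected normalized error, conditional on the tree, is at least $f^\rho-o_P(1)$. In the first case this follows from the Bayes floor and Lemma 10(a). In the second it follows from Lemma 10(b).

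**Step 2: Finite mixtures.** Given $f_1,\dots,f_n$, form the equal mixture of independent trees for $\tilde f_1,\dots,\tilde f_n$, and let $\iota$ be the label. The bound of Step 1 holds for each component, since we may reveal all labels and the other trees.

Let $m^\iota$ be the denoiser that also knows the label. By I-MMSE,
$$\int_0^\infty\mathbb E\|m_s^\iota-m_s\|^2ds\le2\log n.$$
The loss path of the mixture therefore converges to $\tilde f_\iota$ in $L^1_{\rm loc}$, in mean. For all large $d$ we can thus fix a realization of the trees such that:

- the estimator's normalized error is at least $n^{-1}\sum_jf_j^\rho-1/n$;
- $\mathbb E\int_0^n|F-\tilde f_\iota|\le1/n$;
- $\mathbb E\big|\|a\|^2/d-\tilde f_\iota(0+)\big|\le1/n$.

**Step 3: General $\mu$.** Draw $f_1,f_2,\dots$ independently from $\mu$. Almost surely their empirical laws converge weakly to $\mu$, and $n^{-1}\sum_jf_j^\rho\to\mathbb E_\mu f^\rho$. The empirical laws of $f_j(0+)$ are also almost surely uniformly integrable. Fix such a draw.

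At stage $n$, choose each $\tilde f_j$ within $1/n$ of $f_j$ in $L^1(0,n)$, with $\tilde f_j(0+)\le f_j(0+)+1$. Apply Step 2, and let $n=n(d)\to\infty$ slowly enough that its conclusion holds in dimension $d$. The resulting sequence lies in $\mathcal P(\mu)$, and the limit inferior of its normalized error is at least $\mathbb E_\mu f^\rho$. This proves Theorem 5(b). ∎

### C.4 Proof of Corollary 6

Let $\gamma$ be a continuity point of $\bar f$. By Proposition 3 and Theorem 5, the minimax value of $t^2R(t;N)/d$ in the limit is $\mathbb E_\mu[f^\rho-f(\gamma)]$.

If $\Delta_f(\gamma)<\rho$, then $f^\rho=f(\gamma)$. Suppose instead that $\Delta_f(\gamma)>\rho$. Left-continuity gives $\Delta_f(\gamma_f)\le\rho$, so $\gamma_f<\gamma$. By (3), $w(\gamma)=w(\gamma_f)$ would imply $\Delta_f(\gamma)=\Delta_f(\gamma_f)$. Hence $w(\gamma)<w(\gamma_f)$ and $f^\rho>f(\gamma)$. This proves (a).

For (b), use $f^\rho\le1/\gamma$, Markov's inequality, and concavity of the logarithm in (3):
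$$\mathbb E_\mu[f^\rho-f(\gamma)]\le\frac{\mu(\Delta_f(\gamma)\ge\rho)}{\gamma}\le\frac{\mathbb E_\mu\Delta_f(\gamma)}{\gamma\rho}\le\frac{\Delta_{\bar f}(\gamma)}{\gamma\rho}.$$
Since $\gamma t^2=(1-t)^2$, this is the stated bound. ∎
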